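# Transaction Costs in Self-Play: Long-Memory Momentum and the Optimal $T^{1/3}$ Total Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When investors rebalance by algorithm, each of them trades in a market moved by the others, and each pays for every trade. Without transaction costs, learners who face one another can reach logarithmic or even constant regret. With costs, the standard guarantee is the adversarial one, $O(\sqrt T)$ over $T$ rounds.

We determine the optimal dimension-free rate. We introduce Online Gradient Descent with Long Momentum (OGDLM), whose momentum term pulls the portfolio towards a slow average of its past values. Suppose that all investors run it in a market that responds to their holdings in a Lipschitz way. Then, for any chosen $P\in[1,\sqrt T]$, each has turnover $O(P)$ and regret $O(T/P^2)$. At a fixed transaction rate $\gamma$, the total regret is $O((\gamma^2T)^{1/3})$. Gradient descent with one-step momentum or optimism suffers $\Omega(\sqrt T)$, however its constant step size is tuned.

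We prove two matching lower bounds. The first is a two-player game in Hilbert space in which *no sequence of plays* beats this trade-off, even if the game is known. The second is a log-wealth market with many investors, each holding only cash and one stock.

**CCS Concepts:** • Theory of computation → Online learning theory; Convergence and learning in games.

**Keywords:** Online Portfolio Optimization, Transaction Costs, Momentum, Self-Play

## 1 INTRODUCTION

The return on a position depends on who else holds it. An investor who rebalances by algorithm therefore faces a market shaped in part by other algorithms. These are neither random nor hostile, and they too pay to trade.

Online Portfolio Optimization (OPO) usually treats the market as an adversary. In that model, Vittori, Bernasconi de Luca, Trovò and Restelli [21] study the *total regret*, that is, the regret plus $\gamma$ times the turnover. They prove an $O(\sqrt T)$ bound for Online Gradient Descent with Momentum (OGDM), which needs linear time per round. Their work leaves two questions.

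The first is what momentum is for. It helps in their experiments, yet their bound is smallest when momentum is switched off and OGDM reduces to Online Gradient Descent (OGD). The second is what can be achieved between the adversarial and the stochastic extremes. Here they point to multi-agent learning [5], where an algorithm is also judged by how it performs against copies of itself.

We answer the two questions together for *self-play*, in which all investors learn and the market responds to their joint holdings. The optimal trade-off is

$$\text{regret}\times\text{turnover}^2\asymp T,$$

and momentum with a long memory attains it. Our contributions are:

(i) a linear-time algorithm with total regret $O((\gamma^2T)^{1/3})$ for every investor, with no monotonicity or zero-sum assumption, and a safeguard that retains $O(\sqrt T)$ against adversaries;

(ii) a version for the simplex with $\ell_1$ costs, whose dependence on the number of assets is logarithmic;

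(iii) a proof that one-step momentum and optimism remain at $\sqrt T$;

(iv) lower bounds showing that the whole trade-off is optimal, even for investors who coordinate.

## 2 RELATED WORKS

Universal portfolios are due to Cover [6]. They were studied under commissions in [2, 7, 21]. In adversarial online convex optimization, OGD has $O(\sqrt T)$ regret with norm movement costs [1], and the trade-off between regret and a movement budget is characterized in [23].

Without movement costs, the individual regret of self-play in general-sum games was reduced to $O(T^{1/4})$ [20] and then to polylogarithmic order [8]. Later work reached $O(\log T)$ in convex games [10] and a constant in finite games [12, 15, 18]. For monotone games, $O(1/T)$ last-iterate convergence is also known [3].

Analyses such as [10] control the sum of *squared* steps, which bounds the turnover only by $\tilde O(\sqrt T)$. Holding each iterate of [10] for $T^{1/3}$ rounds would give the exponent of our upper bound, with additional factors in $\log T$ and the dimension. Theorem 1 has neither factor. To our knowledge, it was not known that transaction costs force polynomial total regret in self-play.

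We borrow several ideas. Negative momentum in games is studied in [11, 17], and a moving-average anchor appears in [24]. Lowering the learning rate of a player who is doing well is the cautious optimism of [19]. Our simplex algorithm is an optimistic Hedge in that spirit, as is the one in [12].

Our first lower bound builds on the "name the larger number" game [22] and on Lipschitz maps without approximate fixed points [14]. To hide information we use resisting oracles [16] and randomized chains [4].

## 3 PROBLEM FORMULATION

There are $n$ investors. Investor $i$ chooses portfolios in a closed convex set $X_i$ of diameter at most $D$ in a Hilbert space. For each profile $\mathbf x=(x_1,\dots,x_n)$, the market determines a differentiable convex loss $f_i(\cdot\,;\mathbf x)$ on $X_i$. We denote its gradient at $x_i$ by $F_i(\mathbf x)$.

In round $t$ the investors choose $\mathbf x_t$, and investor $i$ observes only $g_{i,t}=F_i(\mathbf x_t)$.

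**Assumption 1.** *There are constants $G,L$ and a row-stochastic matrix $(w_{ij})$ such that, for all $i,\mathbf x,\mathbf x'$,*

$$\|F_i(\mathbf x)\|\le G,\qquad \|F_i(\mathbf x)-F_i(\mathbf x')\|^2\le L^2\sum_j w_{ij}\|x_j-x_j'\|^2 .$$

By Jensen's inequality, the second condition holds whenever $\|F_i(\mathbf x)-F_i(\mathbf x')\|\le\sum_jL_{ij}\|x_j-x'_j\|$ with $\sum_jL_{ij}\le L$. The investors need not know the matrix.

If $f_i(\cdot\,;\mathbf x)$ does not depend on $x_i$, the market is a *convex game*. All our lower bounds use convex games. In an *OPO market*, $X_i$ is the simplex $\Delta_{M-1}$ and $f_i(u;\mathbf x)=-\log\langle r_i(\mathbf x),u\rangle$. Here $r_i(\mathbf x)$ lists the price relatives of the $M$ assets available to investor $i$.

**Regret on the Wealth.** Investor $i$ is compared with the best constant portfolio:

$$R_{i,T}=\sup_{u\in X_i}\sum_{t=1}^T\big[f_i(x_{i,t};\mathbf x_t)-f_i(u;\mathbf x_t)\big].$$

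**Regret on the Costs.** As in [21], costs are proportional to changes in allocation. The turnover and the total regret are

$$V_{i,T}=\sum_{t=1}^{T-1}\|x_{i,t+1}-x_{i,t}\|,\qquad R^C_{i,T}=R_{i,T}+\gamma V_{i,T}.$$

In Sections 4.3 and 5.2 the turnover is measured in $\ell_1$. We omit the index $i$ when discussing a single investor.

## 4 OGDLM FOR PORTFOLIO OPTIMIZATION

### 4.1 OGD with Long Momentum

OGDM subtracts a multiple of $x_t-x_{t-1}$ from the gradient step. We replace $x_{t-1}$ by a weighted average $y_t$ of the portfolios held so far:

$$x_{t+1}=\Pi_X\big(x_t-\alpha g_t-(x_t-y_t)\big),$$

where $\Pi_X$ is the projection onto $X$.

> **Algorithm 1** OGDLM
>
> **Require:** $\alpha=1/(2L)$ and a nondecreasing sequence $B_t\ge3$
>
> 1. Choose $x_1=y_1\in X$
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Hold $x_t$ and observe $g_t$
> 4. &emsp;$x_{t+1}\leftarrow\Pi_X(y_t-\alpha g_t)$, and $d_t\leftarrow x_{t+1}-y_t$
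> 5. &emsp;$m_t\leftarrow B_t+D^{-2}\sum_{s\le t}\|d_s\|^2$
> 6. &emsp;$y_{t+1}\leftarrow y_t+d_t/m_t$
> 7. **end for**

The number $m_t$ is the length of the memory. A deviation $d_t$ from the average produces a negative term in the regret, and Line 5 spends that term on a longer memory. This matters because the trades of one investor are the fluctuations faced by the others.

### 4.2 Regret Analysis

**Theorem 1.** *Let Assumption 1 hold, and let $B_t/\sqrt t$ be nonincreasing. Suppose that every investor either runs OGDLM with this sequence or holds a constant portfolio. Then, for all $T$, every investor running OGDLM has*

$$R_T\le GD+LD^2(B_T+11),\qquad V_T\le 7D+19D\sqrt{T/B_T}.$$

**Proof.** Assume $T\ge2$, the case $T=1$ being immediate. Steps 1 and 2 hold for arbitrary vectors $g_t$.

*Step 1: regret.* For every $u\in X$, the projection in Line 4 gives

$$\alpha\langle g_t,x_{t+1}-u\rangle\le\langle d_t,u-x_{t+1}\rangle. \tag{1}$$

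By Line 6, the right side equals

$$\frac{m_t}{2}\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2\big)-\Big(1-\frac1{2m_t}\Big)\|d_t\|^2 .$$

Since $y_t\in X$ and $m_t$ is nondecreasing, the first terms sum to at most $m_TD^2/2$. Line 5 then yields

$$\alpha\sum_{t=1}^T\langle g_t,x_{t+1}-u\rangle\le\frac{B_TD^2}2-\sum_{t=1}^T\Big(\frac12-\frac1{2m_t}\Big)\|d_t\|^2. \tag{2}$$

For $t\ge2$ we have $x_{t+1}-x_t=d_t-(1-1/m_{t-1})d_{t-1}$. Applying (1) in round $t-1$ with $u=x_{t+1}$ gives

$$\alpha\langle g_{t-1},x_t-x_{t+1}\rangle\le\langle d_{t-1},x_{t+1}-x_t\rangle\le\frac{\|d_t\|^2-\|d_{t-1}\|^2}{2}+\frac{\|d_{t-1}\|^2}{m_{t-1}}.$$

Sum this over $t$ and add it to (2). The differences telescope to at most $D^2/2$. The remaining coefficient of $\|d_t\|^2$ is at most $-\frac12+\frac3{2m_t}\le0$. Replacing $g_{t-1}$ by $g_t$ and using convexity of the losses, we obtain

$$R_T\le D\|g_1\|+LD^2(B_T+1)+\sum_{t=2}^T\|g_t-g_{t-1}\|\,\|x_{t+1}-x_t\|. \tag{3}$$

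*Step 2: movement.* Fix $s\ge1$. Put $c_{s-1}=B_s$ and, for $t\ge s$, $c_t=B_s+D^{-2}\sum_{r=s}^t\|d_r\|^2\le m_t$. Then

$$\sum_{t=s}^T\|y_{t+1}-y_t\|^2\le D^2\sum_{t=s}^T\frac{c_t-c_{t-1}}{c_t^2}\le D^2\sum_{t=s}^T\Big(\frac1{c_{t-1}}-\frac1{c_t}\Big)\le\frac{D^2}{B_s}. \tag{4}$$

Projections are nonexpansive, so for $t\ge2$

$$\|x_{t+1}-x_t\|\le\|y_t-y_{t-1}\|+\alpha\|g_t-g_{t-1}\|. \tag{5}$$

*Step 3: interaction.* Define

$$E_s=\max_i\Big(\sum_{t=s}^T\|x_{i,t+1}-x_{i,t}\|^2\Big)^{1/2}.$$

For $s\ge2$, Assumption 1 gives $\sum_{t=s}^T\|g_{i,t}-g_{i,t-1}\|^2\le L^2E_{s-1}^2$. Hence (4) and (5) imply

$$E_s\le \frac D{\sqrt{B_{s-1}}}+\frac{E_{s-1}}2 .$$

In particular $E_1\le D+E_2\le D+D/\sqrt3+E_1/2$, so $E_1^2\le10D^2$. By Cauchy–Schwarz, the last sum in (3) is at most $LE_1^2$. This proves the regret bound.

Since $B_s\le\sqrt2B_{s-1}$ and $\frac52\cdot2^{1/4}\le3$, induction on $s$ gives

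$$E_s\le \frac{3D}{\sqrt{B_s}}+2^{1-s}E_1. \tag{6}$$

Apply Cauchy–Schwarz on each interval $[2^j,2^{j+1})$ and use $B_s\ge B_T\sqrt{s/T}$:

$$V_T\le\sum_{2^j\le T}2^{j/2}E_{2^j}\le\frac{3DT^{1/4}}{\sqrt{B_T}}\sum_{2^j\le T}2^{j/4}+2E_1\le19D\sqrt{\frac T{B_T}}+7D.\qquad\square$$

The constant sequence $B_t=3T/P^2$ gives turnover $O(DP)$ and regret $O(GD+LD^2T/P^2)$, for any $P\in[1,\sqrt T]$. Balancing the two bounds does not require knowing the horizon.

**Corollary 1.** *In Theorem 1, the choice $B_t=3+\big(\gamma^2t/(LD)^2\big)^{1/3}$ gives, for all $T$,*

$$R^C_T\le GD+14LD^2+7\gamma D+20\,(\gamma^2LD^4T)^{1/3}.$$

An investor can also protect itself when the market does not follow the model.

**Corollary 2.** *Run OGDLM as in Corollary 1, and switch permanently to OGD once $\sum_{s=2}^t\|g_s-g_{s-1}\|^2>10L^2D^2$. In the setting of Theorem 1 the switch never occurs. Against arbitrary convex losses with $\|g_t\|\le G$, the total regret is $O((G+LD+\gamma)D\sqrt T)$.*

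**Proof.** The first claim follows from $E_1^2\le10D^2$.

Before the switch, (4) and (5) give $\sum_t\|x_{t+1}-x_t\|^2\le16D^2$. The turnover is therefore at most $4D\sqrt T$, and (3) bounds the regret by $GD+LD^2(B_T+14)$. The round that triggers the switch adds at most $GD$.

Afterwards, OGD started at the current portfolio, with $s$-th step size $D/(G\sqrt s)$, has regret $O(GD\sqrt T)$ and turnover at most $2D\sqrt T$. $\square$

### 4.3 The Simplex with $\ell_1$ Costs

On the simplex, Theorem 1 loses powers of $M$. A variant of Exponentiated Gradient [13] avoids this. Let $h(x,x')=2\|\sqrt x-\sqrt{x'}\|_2$. Cauchy–Schwarz gives $\|x-x'\|_1\le h(x,x')$.

**Assumption 2.** *We have $X_i=\Delta_{M-1}$ and $\|F_i\|_\infty\le L$. Moreover, for a row-stochastic $(w_{ij})$,*

$$\|F_i(\mathbf x)-F_i(\mathbf x')\|_\infty^2\le L^2\sum_jw_{ij}\,h(x_j,x_j')^2.$$

Fix $B\ge8$. Put $\Lambda=\log(eM)$, $\hat g_0=0$, $\hat g_t=g_t/(8L)$ and $S_t=\sum_{s\le t}\hat g_s$. The update is

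$$y_t\propto e^{-S_{t-1}/m_t},\qquad x_t\propto y_t\,e^{-\hat g_{t-1}},\qquad m_t=B+\frac1{4\Lambda}\sum_{s<t}v_s, \tag{7}$$

where operations are coordinatewise and $v_t=\operatorname{Var}_{y_t}(\hat g_t)$ is the variance of the entries of $\hat g_t$ under $y_t$.

**Theorem 2.** *Under Assumption 2, if all investors use (7), each has*

$$R_T\le8L\Lambda(B+1),\qquad V_T\le2+14\sqrt{\Lambda T/B}.$$

**Proof.** We use two elementary facts.

- If $p'\propto pe^{a}$, then $p'_j/p_j\in[e^{-2\|a\|_\infty},e^{2\|a\|_\infty}]$. Variances under $p$ and $p'$ therefore differ by at most the factor $e^{2\|a\|_\infty}$.
- A curve $p(\theta)\propto e^{z(\theta)}$ has speed $\operatorname{Var}_{p(\theta)}(z'(\theta))^{1/2}$ in the metric $h$. This follows by differentiating $2\sqrt{p(\theta)}$.

Write $\epsilon_t=\|\hat g_t-\hat g_{t-1}\|_\infty$.

*Regret.* The bound for Hedge with nonincreasing rates [9], combined with $e^a\le1+a+a^2$ for $|a|\le1$, gives

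$$\sum_t\langle\hat g_t,y_t-u\rangle\le m_T\log M+\sum_t\frac{v_t}{m_t}\le B\Lambda+\frac38\sum_tv_t .$$

Let $p_\theta\propto y_te^{-\theta\hat g_{t-1}}$. Since $2\operatorname{Cov}(a,b)\ge\operatorname{Var}(a)-\|a-b\|_\infty^2$ and $e^{-1/4}\ge\frac34$,

$$\langle\hat g_t,x_t-y_t\rangle=-\int_0^1\operatorname{Cov}_{p_\theta}(\hat g_t,\hat g_{t-1})\,d\theta\le-\frac38v_t+\frac{\epsilon_t^2}2 .$$

Consequently

$$R_T\le8L\Big(B\Lambda+\frac12\sum_t\epsilon_t^2\Big). \tag{8}$$

*Movement.* We pass from $x_t$ to $x_{t+1}$ in three stages.

1. Replace $S_{t-1}$ by $S_t$. This has $h$-length at most $e^{1/4}\sqrt{v_t}/m_t$.
2. Increase $m$ from $m_t$ to $m_{t+1}$. With $q\propto e^{-S_t/m}$, the speed with respect to $\log m$ is at most $e^{1/8}\operatorname{Var}_q(\log q)^{1/2}$. Since $\log^2$ is concave on $[e,\infty)$, we have $\operatorname{Var}_q(\log q)\le\sum_jq_j\log^2(e/q_j)\le\Lambda^2$. The length is thus at most $e^{1/8}v_t/(4m_t)$.
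3. Replace $\hat g_{t-1}$ by $\hat g_t$. This has length at most $\epsilon_t$.

Since $v_t\le1/64$, we obtain

$$h(x_t,x_{t+1})\le\frac{4\sqrt{v_t}}{3m_t}+\epsilon_t,\qquad \sum_t\frac{v_t}{m_t^2}=4\Lambda\sum_t\frac{m_{t+1}-m_t}{m_t^2}\le\frac{5\Lambda}B .$$

Define $E_s$ as before, with $h$ in place of the norm. Assumption 2 and $\epsilon_1\le\frac18$ give

$$E_1\le3\sqrt{\Lambda/B}+\frac{1+E_1}8,\qquad E_s\le3\sqrt{\Lambda/B}+\frac{E_{s-1}}8\quad(s\ge2).$$

Hence $E_s\le4\sqrt{\Lambda/B}+8^{1-s}$, and $V_T\le\sum_{2^j\le T}2^{j/2}E_{2^j}$ gives the turnover bound. Finally $\sum_t\epsilon_t^2\le(1+E_1)^2/64\le\Lambda$, so (8) gives the regret bound. $\square$

**Corollary 3.** *With $B=8+\big(\gamma^2T/(L^2\Lambda)\big)^{1/3}$, every investor has*

$$R^C_T=O\big(L\Lambda+\gamma+(\gamma^2L\Lambda^2T)^{1/3}\big).$$

*This applies in the following two cases.*

*(a) OPO markets with price relatives in $[\epsilon_l,\epsilon_u]$, where $\epsilon_l>0$, and $\|r_i(\mathbf x)-r_i(\mathbf x')\|_\infty^2\le\kappa^2\sum_jw_{ij}\|x_j-x_j'\|_1^2$. Here $L=(2\kappa\epsilon_u+\epsilon_u^2)/\epsilon_l^2$.*

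*(b) Finite $n$-player games with $M$ actions each and losses in $[-1,1]$. Here $L=\sqrt n$.*

**Proof.** The bound follows by substitution, so it remains to check Assumption 2.

In (a), $F_i=-r_i/\langle r_i,x_i\rangle$ has norm at most $\epsilon_u/\epsilon_l\le L$. It changes by at most $(2\epsilon_u\|r_i-r_i'\|_\infty+\epsilon_u^2\|x_i-x_i'\|_1)/\epsilon_l^2$, and Jensen's inequality gives the assumption.

In (b), $F_i$ changes by at most the $\ell_1$ distance between the opponents' product distributions. This is at most $(\sum_jh(x_j,x_j')^2)^{1/2}$, because $h^2$ is subadditive over products. $\square$

### 4.4 Discussion on Complexity and Total Regret

Update (7) takes $\Theta(M)$ operations per round. In dimension $M$, OGDLM takes $\Theta(M)$ operations and one projection, as OGDM does. Neither algorithm uses communication.

**Table 1: Worst-case total regret for a fixed $\gamma>0$.**

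| | OGD, one-step momentum, optimism | OGDLM with safeguard | Any method |
|---|---|---|---|
| Adversary | $O(\sqrt T)$ | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Self-play | $\Omega(\sqrt T)$ | $O(T^{1/3})$ | $\Omega(T^{1/3})$ |

The first column of Table 1 refers to the updates

$$x_{t+1}=\Pi_X\big(x_t-\eta g_t-\mu\eta(g_t-g_{t-1})-\lambda(x_t-x_{t-1})\big), \tag{9}$$

with $\mu\in[0,1]$ and $\lambda\in[0,\frac12]$. They include OGD, optimistic OGD and OGDM with constant parameters.

**Proposition 1.** *Let two players use (9) on $[-1,1]$, with $x_0=x_1=0$ and $g_0=g_1$. There is an absolute $c>0$ with the following property. For all large $T$ and all parameters $\eta>0,\mu,\lambda$, some game with $G=2$ and $L=1$ has $\max_iR^C_{i,T}\ge c\min(\gamma,1)\sqrt T$.*

**Proof.** Let $\varepsilon=c_0/\sqrt T$, where $c_0$ is a small absolute constant.

If $\eta\le\varepsilon$, take $f_i(u;\mathbf x)=u$. Every step has length at most $2\eta$, so $x_t\ge-\frac12$ for $t\le1/(4\varepsilon)$. The regret against $u=-1$ is $\Omega(\sqrt T)$.

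If $\eta>\varepsilon$, take the zero-sum game in which player 1 loses $\frac\varepsilon\eta(x_1-\frac14)x_2$. Put $\zeta_t=x_{1,t}-\frac14+\mathrm i\,x_{2,t}$. While the projections are inactive,

$$\zeta_{t+1}=\zeta_t+\mathrm i\varepsilon\big((1+\mu)\zeta_t-\mu\zeta_{t-1}\big)-\lambda(\zeta_t-\zeta_{t-1}).$$

At $\varepsilon=0$ the characteristic roots are $1$ and $-\lambda$, which are at least $1$ apart. Uniformly in $\mu$ and $\lambda$, the roots are therefore $z_1=1+\frac{\mathrm i\varepsilon}{1+\lambda}+O(\varepsilon^2)$ and $z_2=-\lambda+O(\varepsilon)$. Thus $\zeta_t=az_1^t+bz_2^t$, with $a=-\frac14+O(\varepsilon)$ and $b=O(\varepsilon)$.

For $t\le T$ we have $|z_1|^t=e^{O(c_0^2)}$. For small $c_0$ this gives $|\zeta_t|\le\frac12$, so the projections stay inactive. It also gives $|\zeta_{t+1}-\zeta_t|\ge\varepsilon/8-O(\varepsilon)(2/3)^t$. Hence $V_{1,T}+V_{2,T}=\Omega(\sqrt T)$. Finally, $R_{1,T}+R_{2,T}\ge0$ in a bilinear zero-sum game. $\square$

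## 5 LOWER BOUNDS

### 5.1 Two Investors

In the following game, each investor wants to cover a small demand determined by the other's portfolio. At every profile, one of the two demands is unmet. Yet all the demands generated along a short path can be covered by a single portfolio.

**Theorem 3.** *Let $P\ge1$ and $\delta=1/(60P)$. There is a two-player convex game on the unit ball of $\ell_2$, with $G=2$, $L=10$ and $D=2$, in which **every** sequence of $T$ profiles satisfies $R_{i,T}\ge-\frac92\delta^2T$ for $i=1,2$, and*

$$\max_iV_{i,T}\le P\quad\Longrightarrow\quad R_{1,T}+R_{2,T}\ge\frac{\delta^2T}2=\frac{T}{7200P^2}. \tag{10}$$

*Moreover, consider any deterministic coordinator that evaluates losses and gradients at $N$ profiles, of which $T$ are played and the rest are free. There is a game on the unit ball of $\mathbb R^{3N}$, with the same constants, in which its play satisfies the same conclusions.*

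**Proof.** *The demand map.* For $\xi=(\xi_1,\xi_2,\dots)\in\ell_2$, set $\xi_0=\delta$. For $k\ge0$ define

$$\tau_k=\Big(\sum_{j\ge k}\xi_j^2\Big)^{1/2},\qquad q_k=\sqrt{\delta^2+\tau_k^2},\qquad a_k=\frac{\delta^2|\xi_k|}{q_kq_{k+1}} .$$

Since $a_k^2=\delta^4(q_{k+1}^{-2}-q_k^{-2})$, telescoping gives

$$\sum_{j\ge k}a_j^2=\frac{\delta^2\tau_k^2}{\delta^2+\tau_k^2}. \tag{11}$$

In particular $\|a\|\le\delta$. Each $q_k$ is 1-Lipschitz in $\xi$ and at least $\delta$. Along a segment with velocity $\nu$, we therefore have $|a_k'|\le|\nu_k|+2a_k\|\nu\|/\delta$ almost everywhere, where $\nu_0=0$. Thus $\|a'\|\le3\|\nu\|$, and $\xi\mapsto a$ is 3-Lipschitz.

Define $\varphi_k(\xi)=3a_{k-1}$ for $k\ge1$. The map $\varphi$ is nonnegative and 9-Lipschitz, and $\|\varphi\|\le3\delta$.

*The game.* With $(\cdot)_+$ taken coordinatewise, let

$$f_1(u;\mathbf x)=\tfrac12\|(\varphi(x_2)-u)_+\|^2,\qquad f_2(u;\mathbf x)=\tfrac12\|(\varphi(x_1)-u)_+\|^2 .$$

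These losses are convex in $u$. The gradient $F_1=-(\varphi(x_2)-x_1)_+$ has norm at most $2$. It is 1-Lipschitz in $x_1$ and 9-Lipschitz in $x_2$, and the same holds symmetrically for $F_2$. So Assumption 1 holds with $L=10$. Comparing with $u=0$ gives $R_{i,T}\ge-\frac92\delta^2T$.

*One investor always loses.* Let $k(\xi)$ be the largest $k\ge0$ with $\tau_k(\xi)\ge\delta$. It exists because $\tau_0\ge\delta$ and $\tau_k\to0$. By symmetry, suppose $k(x_1)\le k(x_2)=k$.

Restrict attention to the coordinates $j\ge k+1$. There $x_1$ has norm less than $\delta$, while by (11) $\varphi(x_2)$ has norm at least $3\delta/\sqrt2>2\delta$. Coordinatewise, $0\le\varphi(x_2)\le(\varphi(x_2)-x_1)_++|x_1|$. Hence $\|(\varphi(x_2)-x_1)_+\|\ge\delta$, and at every profile

$$f_1(x_1;\mathbf x)+f_2(x_2;\mathbf x)\ge\delta^2/2. \tag{12}$$

*A short path has a lossless comparator.* Suppose $V_{2,T}\le P$, and put $u_k=\max_{t\le T}\varphi_k(x_{2,t})$. Then $f_1(u;\mathbf x_t)=0$ for all $t$, and

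$$u_k^2\le\varphi_k(x_{2,1})^2+\sum_{t<T}\big|\varphi_k(x_{2,t+1})^2-\varphi_k(x_{2,t})^2\big| .$$

Summing over $k$ and applying Cauchy–Schwarz,

$$\|u\|^2\le9\delta^2+6\delta\sum_{t<T}\|\varphi(x_{2,t+1})-\varphi(x_{2,t})\|\le9\delta^2+54\delta P<1 .$$

So $u$ is feasible, and $R_{1,T}$ equals the cumulative loss of investor 1. The same holds for investor 2. Summing (12) over $t$ proves (10).

*Finite dimension.* When the $j$-th profile is submitted, choose a unit vector $e_j\in\mathbb R^{3N}$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $2j$ portfolios submitted so far. Put $Ux=(\langle e_1,x\rangle,\dots,\langle e_N,x\rangle,0,\dots)$ and

$$f_1(u;\mathbf x)=\tfrac12\sum_{k\le N}\big(\varphi_k(Ux_2)-\langle e_k,u\rangle\big)_+^2 ,$$

with $f_2$ defined symmetrically.

At the $j$-th profile, $Ux_i$ is supported on $\{1,\dots,j-1\}$, so $\varphi(Ux_i)$ is supported on $\{1,\dots,j\}$. The losses and gradients there depend only on $e_1,\dots,e_j$. The answers can thus be given online, consistently with the final game.

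For the same reason, truncation at $N$ has no effect on the submitted profiles, so (12) holds for them. The map $U$ is a contraction, so it increases neither the constants nor the turnover. The comparator is $\sum_ku_ke_k$. $\square$

### 5.2 Two Assets per Investor

The second construction lies within the OPO framework. The market pays a premium along a sequence of hidden factors. Each factor is revealed only after the investors have bought into the previous one.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $P\ge1$, $T\ge2$ and $n\ge CP^3\log T$. Let a possibly randomized coordinator choose all $n$ portfolios after seeing all past price relatives. Then there are an OPO market and a number $\Gamma\in[cT/P^2,\,T/(2P^2)]$ such that:*

*(a) each investor holds cash and one stock, whose price relative does not depend on that investor's own holding;*

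*(b) the conditions of Corollary 3(a) hold with $\epsilon_l=0.99$, $\epsilon_u=1.01$ and $\kappa=3$;*

*(c) the average regret $\frac1n\sum_iR_{i,T}$ is always at least $-\Gamma$;*

*(d) with probability at least $9/10$, the average regret is at least $\Gamma$ or the average turnover is at least $P$.*

**Proof.** Identify a portfolio with the fraction $x_i\in[0,1]$ held in the stock. Let $K$ be the least odd integer with $K\ge(36P)^2$. Put $\delta=1/(24\sqrt K)$ and $\Gamma=\delta^2T/8$. For large $C$ we have $n\ge K$, $1/n\le\delta/2$ and $3\sqrt K/n\le\delta^2/4$.

*The market.* Let $\sigma\in\{\pm1\}^{K\times n}$ have independent uniform entries. Define the exposures $s_k(\mathbf x)=\frac1n\sum_j\sigma_{kj}x_j$ for $1\le k\le K$, and set $s_0=3\delta$. For $s\in\mathbb R^K$ put

$$b_k(s)=\big(\min\{s_{k-1}-2\delta,\ 4\delta-s_k\}\big)_+,\qquad \pi_k(s)=\frac{\delta\,b_k(s)^2}{\max\{\delta^2,\|b(s)\|_2^2\}} .$$

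The premia $\pi$ have two properties.

First, $\|\pi\|_1\le\delta$, with equality if $s_K\le3\delta$. Indeed, in that case the first $k\ge1$ with $s_k\le3\delta$ has $b_k\ge\delta$.

Second, $\|\pi(s)-\pi(s')\|_1\le3\|s-s'\|_2$. To see this, note that $b$ is $\sqrt2$-Lipschitz and that $\pi_k=\delta\omega_k^2$, where $\omega$ is the projection of $b/\delta$ onto the unit ball. Then use $\sum_k|\omega_k^2-\omega_k'^2|\le2\|\omega-\omega'\|_2$.

Let $\mathbf x^{-i}$ be $\mathbf x$ with its $i$-th entry set to zero. Cash has price relative $1$. The stock of investor $i$ has price relative $1+\rho_i(\mathbf x)$, where

$$\rho_i(\mathbf x)=\frac14\sum_k\sigma_{ki}\,\pi_k\big(s(\mathbf x^{-i})\big).$$

This gives (a), and $|\rho_i|\le\delta/4<0.01$.

*Two events.* Let $\mathcal E_1$ be the event that $\sigma$ has operator norm at most $8\sqrt n$. That norm is at most twice the maximum of the bilinear form over $\frac14$-nets of the two spheres, which can be taken of sizes at most $9^K$ and $9^n$. By Hoeffding's inequality, $\mathcal E_1$ fails with probability at most $9^{K+n}e^{-8n}\le e^{-3n}$. On $\mathcal E_1$,

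$$|\rho_i(\mathbf x)-\rho_i(\mathbf x')|\le6\Big(\frac1n\sum_j|x_j-x'_j|^2\Big)^{1/2}.$$

The $\ell_1$ distance between two portfolios is $2|x_j-x_j'|$, so (b) holds.

Let $u_j=1$ if $\sum_k\sigma_{kj}>0$, and $u_j=0$ otherwise. By symmetry and Khintchine's inequality,

$$\mathbb E[\sigma_{kj}u_j]=\frac{\mathbb E|\sum_l\sigma_{lj}|}{2K}\ge\frac1{2\sqrt{3K}}\ge6\delta .$$

Let $\mathcal E_2$ be the event that $s_k(\mathbf u)\ge5\delta$ for all $1\le k\le K$. The columns of $\sigma$ are independent, so $\mathcal E_2$ fails with probability at most $Ke^{-n\delta^2/2}$.

*Regret in one round.* Assume $\mathcal E_2$. Replacing $s(\mathbf x^{-i})$ by $s(\mathbf x)$ changes $\pi$ by at most $3\sqrt K/n\le\delta^2/4$ in $\ell_1$. Also, $\pi_k(s(\mathbf x))>0$ implies $s_k(\mathbf u)-s_k(\mathbf x)\ge\delta$. Using $y-y^2\le\log(1+y)\le y$ for $|y|\le\frac12$,

$$\begin{aligned}\frac1n\sum_i\log\frac{1+u_i\rho_i}{1+x_i\rho_i}&\ge\frac14\sum_k\pi_k(s(\mathbf x))\big(s_k(\mathbf u)-s_k(\mathbf x)\big)-\frac{\delta^2}{16}-\frac{\delta^2}{16}\\&\ge\frac\delta4\|\pi(s(\mathbf x))\|_1-\frac{\delta^2}8 .\end{aligned} \tag{13}$$

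This proves (c). Whenever $s_K(\mathbf x)\le3\delta$, the last expression equals $\delta^2/8$.

*Discovering the factors.* Consider an auxiliary run of the coordinator, with a counter $k_0=0$. After $\mathbf x_t$ is played, set $k_t=k_{t-1}+1$ if $k_{t-1}<K$ and $s_{k_{t-1}}(\mathbf x_t)>3\delta/2$. Otherwise set $k_t=k_{t-1}$. The feedback of round $t$ is computed with $b_k$ replaced by zero for all $k>k_t$.

By induction, the event $\{k_{t-1}=k\}$, and the value of $\mathbf x_t$ on it, depend only on the coordinator's randomness and the first $k$ rows of $\sigma$. The other rows remain independent and uniform. Let $\mathcal E_3$ be the event that

$$|s_k(\mathbf x_t)|\le\delta/2\qquad\text{for all }t\le T\text{ and }k>k_{t-1}.$$

By Hoeffding's inequality, it fails with probability at most $2KTe^{-n\delta^2/8}$.

On $\mathcal E_3$, every $k>k_t$ satisfies $s_{k-1}(\mathbf x_t)\le3\delta/2$. Hence $s_{k-1}(\mathbf x_t^{-i})\le2\delta$, and $b_k$ vanishes in the true market as well. The auxiliary and true runs therefore coincide on $\mathcal E_3$. There are now two cases.

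- If $k_T<K$, then $s_K(\mathbf x_t)\le\delta/2$ in every round. By (13), the average regret is at least $\Gamma$.
- If $k_T=K$, let $t_k$ be the round in which the counter reaches $k$. Between $t_k$ and $t_{k+1}$, the exposure $s_k$ rises from at most $\delta/2$ to more than $3\delta/2$. This requires average turnover at least $\delta$. In total, the average turnover is at least $(K-1)\delta\ge\sqrt K/36\ge P$.

For large $C$, the three events hold together with probability at least $9/10$. So some fixed $\sigma\in\mathcal E_1\cap\mathcal E_2$ has $\Pr(\mathcal E_3\mid\sigma)\ge9/10$. This proves (d). $\square$

### 5.3 The Optimal Total Regret

**Corollary 4.** *(a) Consider markets satisfying Assumption 1, of any size and dimension, with $G$ of order $LD$. For $LD/\sqrt T\le\gamma\le LDT/20$, the minimax value of $\max_iR^C_{i,T}$ is*

$$\Theta\big((\gamma^2LD^4T)^{1/3}\big).$$

*(b) Consider OPO markets with $M=2$, any number of investors, and the constants of Theorem 4(b). For $T^{-1/2}\le\gamma\le T$, the minimax value of $\max_i\mathbb E R^C_{i,T}$ is $\Theta((\gamma^2T)^{1/3})$.*

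*(c) In (a), fix $G,L,D,\gamma>0$ and charge $\gamma\|x_{t+1}-x_t\|^p$ per round, with $1\le p<2$. The minimax total regret is $\Theta(T^{(2-p)/(2+p)})$.*

**Proof.** The upper bounds in (a) and (b) are Corollaries 1 and 3. For the lower bounds take $P=(T/\gamma)^{1/3}$, so that $\gamma P=T/P^2=(\gamma^2T)^{1/3}$.

In the game of Theorem 3, every sequence of plays has

$$\max_iR^C_{i,T}\ge\min\Big\{\frac{\delta^2T}4,\ \gamma P-\frac92\delta^2T\Big\}=\frac{(\gamma^2T)^{1/3}}{14400}.$$

For general $L$ and $D$, use the losses $\frac{LD^2}{40}f_i(2u/D;2\mathbf x/D)$ on the ball of radius $D/2$. This amounts to the rate $20\gamma/(LD)$ in the original game, and proves (a).

In the market of Theorem 4 we have $\gamma P-\Gamma\ge\Gamma$. The average total regret is therefore at least $\Gamma$ with probability at least $9/10$, and it is always at least $-\Gamma$. Its expectation is at least $0.8\,\Gamma$, which proves (b).

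For (c), take a constant sequence $B_t=B$. By (6) and Hölder's inequality on dyadic intervals, the cost is $O(1+T^{1-p/2}B^{-p/2})$. The choice $B=3T^{(2-p)/(2+p)}$ gives the upper bound. Conversely, turnover above $P$ costs at least $\gamma P^pT^{1-p}$. Apply Theorem 3, rescaled as above, with $P=C'T^{p/(2+p)}$. For a large constant $C'$ this cost is at least twice the possible negative regret, and both alternatives give total regret $\Omega(T^{(2-p)/(2+p)})$. $\square$

Square-root market impact corresponds to $p=3/2$, for which the optimal rate is $T^{1/7}$.

## 6 CONCLUSIONS

Proportional transaction costs raise the optimal dimension-free total regret of self-play to order $T^{1/3}$. Coordination does not improve this rate, and in Hilbert space neither does full knowledge of the game. Gradient descent with long-memory momentum attains it at the per-round cost of OGD, while the one-step updates (9) remain at $\sqrt T$. This gives the momentum proposed in [21] a provable role.

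The results have three limits. The finite-dimensional lower bounds need the dimension or the number of investors to grow polynomially with $T$, so they do not settle markets of fixed size. They also do not cover finite games with exact feedback, where we leave the optimality of Corollary 3(b) open. Finally, the $T^{1/3}$ upper bounds assume that returns are a fixed function of the holdings. With exogenous shocks we have only the guarantee of Corollary 2, and a sharp interpolation between the two regimes remains to be found.
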